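# Optimal Data and Query Complexity of Learning Simulation-Based Games, for Every Variance Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform approximation of a simulation-based game yields approximations of all its Lipschitz properties, including regret and welfare. Cousins, Mishra, Areyan Viqueira, and Greenwald showed how to learn one without knowing the utility variances, with data and query complexities that are optimal up to logarithmic factors. We determine both complexities up to universal constants, for every vector of variance bounds. A single algorithm, progressive sampling with auditing (PSA), attains both at once, with high probability and in expectation, without knowing the variances. Its bounds have no doubly logarithmic overhead, and they replace the logarithm of the game size by quantities that depend only on the sorted variances. The saving can be a full logarithmic factor. The optimal query complexity also contains a term that pays for locating noisy strategy profiles that look deterministic. Our lower bounds show that no guarantee that is monotone in the variances and symmetric in the profiles can be better by more than a constant factor.

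## 1 Introduction

In many multiagent systems, utilities can be observed only by running a stochastic simulator. Empirical game-theoretic analysis (EGTA) studies what can be inferred about such *simulation-based games* [21]. A basic task is to estimate every utility to within $\varepsilon$, with failure probability at most $\delta$. Doing so approximates the game's equilibria [20], and more generally all of its properties that are Lipschitz in the utilities [10].

The analyst spends two resources. *Data complexity* counts the random conditions she draws, such as bidders' valuations. *Query complexity* counts her simulator calls, each of which evaluates one strategy profile under one condition.

Suppose the game has profile set $S$ and $|\Gamma|$ utilities, each of range $c$. The main theorem of Cousins et al. [10, Theorem 4.2] bounds the two complexities of their algorithm, progressive sampling with pruning (PSP), by

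$$
O\!\left(\ln\frac{|\Gamma|\ln(c/\varepsilon)}{\delta}\Big(\frac c\varepsilon+\frac{\|v\|_\infty}{\varepsilon^2}\Big)\right)
\quad\text{and}\quad
O\!\left(\ln\frac{|\Gamma|\ln(c/\varepsilon)}{\delta}\Big(\frac {c|S|}\varepsilon+\frac{\|v\|_{1,\infty}}{\varepsilon^2}\Big)\right). \tag{1}
$$

Here $\|v\|_\infty$ is the largest variance, and $\|v\|_{1,\infty}$ sums the largest variance at each profile. The authors note that some games require the factor $\ln|\Gamma|$. This factor can be substantial, since it grows linearly with the number of players, and (1) charges it to every profile of every game.

In this paper, we find the correct logarithmic factors for every variance vector. Our results are the following.

- We give an algorithm whose data and query complexities are $O(M^*(v))$ and $O(Q^*(v))$, for explicit functions $M^*$ and $Q^*$ of the unknown variances (Theorem 4.2). These bounds are never of larger order than (1), and they can be smaller by the entire logarithmic factor.
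- We prove matching lower bounds for every $v$. They hold even for algorithms tailored to $v$ and to just one of the two resources (Theorem 4.3).

For example, suppose that at most $k$ profiles of a two-player game are noisy, and the rest are deterministic. The optimal query complexity is then

$$
\Theta\!\left(\Big(\frac{c|S|}{\varepsilon}+\frac{kc^2}{\varepsilon^2}\Big)\ln\frac k\delta\right).
$$

Our algorithm attains it without knowing $k$, and remains correct on all other games. The logarithm involves $k$ rather than $|\Gamma|$, but it must be paid at the deterministic profiles too.

**Related Work.** Tuyls et al. [20] learn uniform approximations using Hoeffding's inequality. Areyan Viqueira et al. [1] and Cousins et al. [10] use empirical variances, and Mishra et al. [19] prune further when only equilibria are wanted. These guarantees rest on a union bound that weights all utilities equally. To our knowledge, (1) is the best previous guarantee for our problem, although several special cases and relatives are better understood.

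For a single bounded mean and relative error, Dagum et al. [11] avoid doubly logarithmic factors by estimating the variance on a pilot sample, and they prove a matching lower bound. Lu et al. [17] use pilot variance estimates for best-arm identification. For many means with *known* sub-Gaussian parameters, Zhou and Tian [22] weight the union bound and obtain the entropy of those parameters. One of the four terms of $Q^*$ is equivalent to that entropy bound. An entropy of gaps plays a similar role in best-arm identification [2].

The local Glivenko–Cantelli literature [7, 4, 9] studies sup-norm estimation from a fixed number of samples, with all coordinates observed. The variance-dependent part of $M^*$ is essentially the rate of Blanchard and Voráček [4] solved for the sample size, and we do not claim that expression as new. Our contribution to data complexity is a stopping rule that certifies its own accuracy at this rate while also using an optimal number of queries, together with a lower bound for sequential algorithms. Cohen et al. [8] give fully empirical bounds in the multinomial case.

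Our algorithm borrows three ideas. Its pruning rule follows Holm's step-down procedure [14]. It truncates observations, as robust mean estimators do [6, 18]. It also uses the fact that verifying a candidate answer can be cheaper than a union bound [12, 15]. The lower bounds use standard changes of measure [16] and a truncated second-moment argument familiar from channel resolvability [13].

## 2 Approximation Framework

We first recall why uniform approximation is a useful goal.

**Definition 2.1 (Normal-Form Game).** A finite normal-form game has a set $P$ of players, a set $S$ of pure strategy profiles, and a utility $u_p(s)$ for each *index* $(p,s)\in P\times S$. We write $n\doteq|S|$ and $|\Gamma|\doteq n|P|$. A game $u'$ on the same indices is an *$\varepsilon$-approximation* of $u$ if $\|u-u'\|_\infty\le\varepsilon$.

**Definition 2.2 (Lipschitz Property).** A real-valued function $f(x;u)$ is a *$\lambda$-Lipschitz property* if $\sup_x|f(x;u)-f(x;u')|\le\lambda\|u-u'\|_\infty$ for all $u$ and $u'$.

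An $\varepsilon$-approximation determines every such property, along with its supremum and infimum, to within $\lambda\varepsilon$. Regret has $\lambda=2$, while adversarial values and Gini welfare have $\lambda=1$ [10, Section 2]. Our upper bounds therefore apply to all of these properties simultaneously.

## 3 Learning Framework

We now specify how games are sampled, and we introduce the quantities that govern the cost. Proofs appear in the appendix. Throughout, $C$ denotes a universal constant that may change from line to line, and $x\lesssim y$ means $x\le Cy$.

**Simulation-Based Games.** A condition $y$ is drawn from an unknown distribution, and it determines utilities $X_{p,s}(y)$. Utilities at different indices may be arbitrarily dependent. The game to be learned has utilities $u_p(s)\doteq\mathbb EX_{p,s}$. Let

$$
v_{p,s}\doteq\operatorname{Var}X_{p,s},\qquad v_s\doteq\max_p v_{p,s},
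$$

and let $v_{(1)}\ge\dots\ge v_{(n)}$ be the numbers $v_s$ in sorted order.

**Assumption 1.** Every $X_{p,s}$ takes values in $[-c/2,c/2]$, where $c$ is known. Moreover, $0<\varepsilon\le c/12$ and $0<\delta\le1/100$.

We abbreviate

$$
b\doteq c/\varepsilon,\qquad L\doteq\ln(1/\delta),\qquad \xi\doteq\varepsilon/400 .
$$

A learner may draw independent conditions, and it may query any profile $s$ at any condition $y$ drawn so far. The query returns $(X_{p,s}(y))_{p\in P}$. As with PSP, the learner observes conditions only through these responses.

**Definition 3.1 (Correct Learner).** A learner is *correct* if, on every game satisfying Assumption 1, the probability that it returns something other than an $\varepsilon$-approximation is at most $\delta$.

**Tail Bounds.** Two nondecreasing functions of the variance appear in our results:

$$
g(v)\doteq\frac{b}{\ln(1+c\varepsilon/v)},\qquad h(v)\doteq\frac1{\ln\big(1+\varepsilon^2/\min\{v,c\varepsilon\}\big)},\qquad g(0)\doteq h(0)\doteq0 .
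$$

They satisfy

$$
\frac v{\varepsilon^2}\le g(v)\le\frac v{\varepsilon^2}+b,
\qquad
\min\Big\{\frac v{\varepsilon^2},b\Big\}\le h(v)\le\min\{g(v),2b\}. \tag{2}
$$

The next lemma explains their roles. The function $g$ gives the sample size at which an average settles near its mean. The function $h$ gives the sample size at which rare outcomes that matter to the mean start to appear. We read $e^{-m/0}$ as $0$.

**Lemma 3.1 (Two Tail Bounds).** *Let $W$ take values in an interval of length $c$, with mean $w$ and variance at most $v$. Let $\bar W$ be the average of $m$ independent copies.*

1. $\mathbb P(|\bar W-w|>\xi)\le2e^{-m/(Cg(v))}$.
2. *If $0\le W\le c$ and $w\ge6\xi$, then $\mathbb P(\bar W\le w/2)\le e^{-m/(Ch(v))}$.*

**Clipping.** Our algorithm does not estimate variances. It looks instead for a radius at which a utility can be clipped with little bias. For $\rho>0$, define

$$
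\phi_\rho(x)\doteq\frac{\rho x}{\rho+|x|},\qquad\psi_\rho(x)\doteq\frac{x^2}{\rho+|x|},
$$

and let $\psi_0(x)\doteq|x|$.

**Lemma 3.2 (Clipping).** *The functions $\phi_\rho$ and $\psi_\rho$ are 1-Lipschitz, and $\psi_\rho(x)$ is nonincreasing in $\rho$. For $\rho>0$,*

$$
|x-\phi_\rho(x)|=\psi_\rho(x)\le\min\{|x|,x^2/\rho\},\qquad|\phi_\rho(x)|\le\rho,\qquad\phi_\rho(x)^2\le\rho\,\psi_\rho(x).
$$

**Definition 3.2 (Window and Loss).** A *window* for profile $s$ consists of a radius $\rho_s>0$ and centers $z_{p,s}\in[-c/2,c/2]$, one per player. Given a window, let $W_{p,s}\doteq\psi_{\rho_s}(X_{p,s}-z_{p,s})\in[0,c]$. The *loss* at $(p,s)$ is $\ell_{p,s}\doteq\mathbb EW_{p,s}$, computed with the window held fixed.

By Lemma 3.2, the clipped utility $z_{p,s}+\phi_{\rho_s}(X_{p,s}-z_{p,s})$ has bias at most $\ell_{p,s}$, variance at most $\rho_s\ell_{p,s}$, and range at most $2\rho_s$.

**Complexity Measures.** For a finite family of nonnegative numbers $(x_i)$, with sorted values $x_{(1)}\ge x_{(2)}\ge\cdots$, write

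$$
\Lambda_i[x_i]\doteq\max_j\;x_{(j)}\ln(j/\delta).
$$

The subscript names the variable over which the family ranges.

**Definition 3.3 (Optimal Complexities).**

$$
M^*(v)\doteq bL+\Lambda_{p,s}[g(v_{p,s})],
$$

$$
Q^*(v)\doteq\underbrace{nbL}_{\text{Scale}}
+\underbrace{\sum_{j=1}^n\frac{v_{(j)}}{\varepsilon^2}\ln\frac j\delta}_{\text{Variance}}
+\underbrace{\sum_{s\in S}\Lambda_p[g(v_{p,s})]}_{\text{Players}}
+\underbrace{n\,\Lambda_s[h(v_s)]}_{\text{Search}} .
$$

The scale term is paid even in deterministic games. The variance term charges each profile the logarithm of its rank, rather than of the game size. The players term pays for estimating all utilities at one profile together. The search term arises because a noisy profile can return a constant value for a long time, so finding all such profiles requires extra queries everywhere.

By (2), each of the last three terms is at most $n\Lambda_{p,s}[g(v_{p,s})]$. Hence

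$$
Q^*(v)\le3nM^*(v). \tag{3}
$$

## 4 Progressive Sampling with Auditing

PSA proposes a window for every profile, audits the proposal, and then averages the clipped utilities. Its sample sizes are the *levels* $m_0,2m_0,4m_0,\dots$, where $m_0\doteq\lceil cL/\xi\rceil$. Each proposal starts from a level $\tau$, called its *floor*.

The proposal step resembles PSP, except that its confidence parameter depends on how many profiles are still active. The few profiles that survive to expensive levels therefore pay only a small logarithm. The pruning test has no scale term, so it may overlook rare outcomes when the floor is too low.

The audit catches such mistakes. Its guarantee needs no union bound over indices, because a faulty proposal is accepted only if one fixed faulty index slips through. The difficulty is that many sound windows also look faulty by chance, and the learner does not know how many such false alarms to expect. We resolve this with a *spot check*, which estimates the average loss of the remaining suspects. If this average is large, the proposal is rejected and the floor is raised. If it is small, then at least half of the suspects are false alarms, and this bounds the cost of continuing.

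The final step compares two independent estimates at each profile until they agree. This certifies all players at once without a union bound over them.

The algorithm uses six independent streams of conditions $y^k_1,y^k_2,\dots$, for $k=1,\dots,6$. Conditions are drawn when first needed, and they are reused across levels and floors. We write $\hat{\mathbb E}^k_m$ for the average over the first $m$ conditions of stream $k$. Repeated queries are counted each time, and ties are broken in a fixed order.

> **Algorithm 1: Progressive Sampling with Auditing**
>
> **PSA**
> 1. Set $\tau\gets m_0$.
> 2. Run Propose$(\tau)$ and then Audit$(\tau)$. Let $Q_\tau$ be the number of queries in this *round*.
> 3. If the audit rejects, replace $\tau$ by the smallest level that is at least $Q_\tau/n$, and go to step 2.
> 4. Return Estimate$(s)$ for every $s\in S$.
>
> **Propose$(\tau)$.** Set $A\gets S$. For $m=\tau,2\tau,\dots$, until $A=\emptyset$:
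> 1. Query each $s\in A$ at the first $m$ conditions of streams 1 and 2, and set $z_{p,s}\gets\hat{\mathbb E}^1_mX_{p,s}$ for all $p$.
> 2. While some $s\in A$ passes the test
> $$\max_p\hat{\mathbb E}^2_m\psi_\rho(X_{p,s}-z_{p,s})\le3\xi,\qquad\text{where }\rho=\frac{m\xi}{\ln(|A|/\delta)},$$
> record $(\rho_s,m_s,r_s)\gets(\rho,m,|A|)$ and remove $s$ from $A$.
>
> **Audit$(\tau)$.** Set $A\gets S$. For $m=\tau,2\tau,\dots$:
> 1. Query each $s\in A$ at the first $m$ conditions of stream 3. Let $p(s)$ maximize $\hat{\mathbb E}^3_mW_{p,s}$.
> 2. Remove from $A$ every $s$ with $\hat{\mathbb E}^3_mW_{p(s),s}\le50\xi$. If $A=\emptyset$, **accept**.
> 3. *(Spot check.)* Draw $s_1,\dots,s_m$ independently and uniformly from $A$, and query $s_i$ at $y_i^4$. If $\frac1m\sum_iW_{p(s_i),s_i}(y^4_i)>12\xi$, **reject**.
>
> **Estimate$(s)$.** For $m=m_s,2m_s,\dots$:
> 1. For $k\in\{5,6\}$, query $s$ at the first $m$ conditions of stream $k$, and set $\hat u^k_p\gets z_{p,s}+\hat{\mathbb E}^k_m\phi_{\rho_s}(X_{p,s}-z_{p,s})$ for all $p$.
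> 2. If $\max_p|\hat u_p^5-\hat u_p^6|\le\varepsilon/4$, **return** $\hat u^5$.

**Correctness and Efficiency.** The next two theorems hold for every game satisfying Assumption 1.

**Theorem 4.1 (Correctness).** *PSA halts almost surely, and it returns an $\varepsilon$-approximation with probability at least $1-\delta$.*

**Theorem 4.2 (Efficiency).** *Let $v$ be the game's variance vector. For every $t\ge1$, with probability at least $1-\delta^t/3$, PSA draws at most $Ct\,M^*(v)$ conditions and places at most $Ct\,Q^*(v)$ queries. Its expected data and query complexities are at most $CM^*(v)$ and $CQ^*(v)$.*

Taking $t=1$ gives the confidence level of (1). Applying (2) term by term shows that we recover (1) without its doubly logarithmic overhead:

$$
M^*(v)\le2\ln\frac{|\Gamma|}\delta\Big(\frac c\varepsilon+\frac{\|v\|_\infty}{\varepsilon^2}\Big),\qquad
Q^*(v)\le4\ln\frac{|\Gamma|}\delta\Big(\frac{c|S|}\varepsilon+\frac{\|v\|_{1,\infty}}{\varepsilon^2}\Big).
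$$

**Optimality.** For $v\in[0,c^2/4]^{P\times S}$, let $\mathcal G(v)$ consist of the games whose variances are at most $v$ after relabeling the profiles. That is, for some permutation $\pi$ of $S$, we have $\operatorname{Var}X_{p,s}\le v_{p,\pi(s)}$ at every index. Both $M^*$ and $Q^*$ are monotone and invariant under relabeling, so the bounds of Theorem 4.2 hold throughout $\mathcal G(v)$.

**Theorem 4.3 (Optimality).** *Fix any $v\in[0,c^2/4]^{P\times S}$ and any correct learner, which may depend on $v$.*

1. *If, on every game in $\mathcal G(v)$, the learner halts within $B$ conditions with probability at least $3/4$, then $B\ge M^*(v)/C$.*
2. *If, on every game in $\mathcal G(v)$, the learner halts within $B$ queries with probability at least $3/4$, then $B\ge Q^*(v)/C$.*

By Markov's inequality, the same lower bounds hold for worst-case expected costs. The minimax data and query complexities of $\mathcal G(v)$ are therefore $\Theta(M^*(v))$ and $\Theta(Q^*(v))$, and one algorithm attains both for all $v$. In particular, any efficiency bound that is monotone in the variances and symmetric in the profiles, as (1) is, must be at least a constant multiple of ours.

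## 5 Comparison of PSA and PSP

Table 1 evaluates our bounds on four families of two-player games, with $\delta=1/100$ and $n\ge16$. The entries follow from Definition 3.3 and (2), with constants omitted. We write $\mathcal L\doteq\ln(n\ln b)$ for the logarithmic factor in (1).

| Variances | Data, by (1) | $M^*$ | Queries, by (1) | $Q^*$ |
|---|---|---|---|---|
| All zero | $b\mathcal L$ | $b$ | $nb\mathcal L$ | $nb$ |
| $c^2/4$ at $k\ge1$ profiles, zero elsewhere | $b^2\mathcal L$ | $b^2\ln(2k)$ | $(nb+kb^2)\mathcal L$ | $(nb+kb^2)\ln(2k)$ |
| $v_{(j)}=c^2/(4j^2)$, with $n\ge b$ | $b^2\mathcal L$ | $b^2$ | $nb\mathcal L$ | $nb\ln b$ |
| All $c\varepsilon/\ln n$, with $\ln n\le b$ | $b\mathcal L$ | $b\ln n/\ln\ln n$ | $nb\mathcal L$ | $nb$ |

*Table 1: The bounds of [10] and the optimal complexities.*

A sharper analysis of PSP could not close these gaps in general, since its first batch alone places at least $\frac23nb\ln(|\Gamma|/\delta)$ queries. In the third row, the optimal data complexity does not depend on the size of the game, and the search term dominates the query complexity. In the fourth row, $Q^*$ is of smaller order than $nM^*$. Thus pruning can save an unbounded factor even when all variances are equal.

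## 6 Conclusion

We have determined, up to universal constants, the data and query complexities of uniformly approximating a simulation-based game under any vector of variance bounds. There is no trade-off between the two resources. There is also no gain, beyond a constant, from tailoring a correct learner to the unlabeled variances.

Our constants are large, and we have not optimized them or tested PSA experimentally. Our lower bounds are worst-case over $\mathcal G(v)$, so particular games may be easier, as may particular properties. It would be useful to know whether auditing can bring similar savings to algorithms that prune with one property in mind.

## References

[1] E. Areyan Viqueira, C. Cousins, and A. Greenwald. Improved algorithms for learning equilibria in simulation-based games. *AAMAS*, 2020.

[2] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

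[3] G. Bennett. Probability inequalities for the sum of independent random variables. *JASA*, 1962.

[4] M. Blanchard and V. Voráček. Tight bounds for local Glivenko–Cantelli. *ALT*, 2024.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[7] D. Cohen and A. Kontorovich. Local Glivenko–Cantelli. *COLT*, 2023.

[8] D. Cohen, A. Kontorovich, and Y. Livshitz. Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509, 2026.

[9] D. Cohen, A. Kontorovich, and R. Weiss. The empirical mean is minimax optimal for local Glivenko–Cantelli. arXiv:2410.02835, 2024.

[10] C. Cousins, B. Mishra, E. Areyan Viqueira, and A. Greenwald. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400, 2022. See also: Learning properties in simulation-based games, *AAMAS*, 2023.

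[11] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.

[12] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[13] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

[14] S. Holm. A simple sequentially rejective multiple test procedure. *Scand. J. Statist.*, 1979.

[15] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[16] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[17] P. Lu, C. Tao, and X. Zhang. Variance-dependent best arm identification. *UAI*, 2021.

[18] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

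[19] B. Mishra, C. Cousins, and A. Greenwald. Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670, 2022.

[20] K. Tuyls et al. Bounds and dynamics for empirical game theoretic analysis. *Autonomous Agents and Multi-Agent Systems*, 2020.

[21] M. P. Wellman, K. Tuyls, and A. Greenwald. Empirical game-theoretic analysis: a survey. arXiv:2403.04018, 2024.

[22] R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*, 2022.

## A Proofs of Finite-Sample Bounds

Let $\bar W$ be the average of $m$ independent copies of a variable $W$ with mean $w$. We use two standard results [3, 5].

*Bennett's inequality.* If $W-w\le R$ and $\operatorname{Var}W\le V$, then for $t>0$,

$$
\mathbb P(\bar W-w\ge t)\le\exp\Big(-\frac{mt}{2R}\ln\Big(1+\frac{Rt}V\Big)\Big). \tag{4}
$$

This is the usual statement combined with $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$.

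*Multiplicative Chernoff bounds.* If $0\le W\le c$ and $w'\ge w$, then

$$
\mathbb P(\bar W\le w/2)\le e^{-mw/(8c)},\qquad\mathbb P(\bar W\ge2w')\le e^{-mw'/(3c)}. \tag{5}
$$

We also use the elementary inequalities

$$
\frac x{1+x}\le\ln(1+x)\le x,\qquad\ln(1+ax)\le a\ln(1+x)\qquad(x\ge0,\ a\ge1). \tag{6}
$$

**Proof of (2).** The first part of (6) gives every claim except $h\le g$. For $v\le c\varepsilon$, that claim is the second part of (6), with $a=b$ and $x=\varepsilon^2/v$. For larger $v$, the function $h$ is constant while $g$ increases. ∎

**Proof of Lemma 3.1.** The case $v=0$ is trivial. For the first claim, apply (4) to $\pm W$ with $R=c$ and $t=\xi$. By (6), the exponent has magnitude at least $m/(2\cdot400^2g(v))$.

For the second, apply (4) to $-W$ with $R=w$, $t=w/2$, and $V=\min\{v,cw\}$. We have

$$
\frac{Rt}V=\max\Big\{\frac{w^2}{2v},\frac w{2c}\Big\}\ge\frac1{400^2}\cdot\frac{\varepsilon^2}{\min\{v,c\varepsilon\}} .
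$$

By (6), the exponent has magnitude at least $m/(4\cdot400^2h(v))$. ∎

**Proof of Lemma 3.2.** For $x\ge0$ and $\rho>0$, we have $\phi_\rho(x)+\psi_\rho(x)=x$ and $\phi_\rho'(x)=\rho^2/(\rho+x)^2\in[0,1]$. Since $\phi_\rho$ is odd and $\psi_\rho$ is even, both are 1-Lipschitz. The remaining claims are immediate from the formulas. ∎

A 1-Lipschitz map increases neither the range nor the variance of a random variable. For the variance, write $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ with $X'$ an independent copy. We use this fact whenever we apply Lemma 3.1.

## B Proofs of Correctness and Efficiency

Propose always halts, because its test is passed once $\rho\ge c^2/\xi$. The labels $r_s$ that it assigns are a permutation of $1,\dots,n$.

We regard Propose$(\tau)$ and Audit$(\tau)$ as defined for every level $\tau$, whether or not PSA uses that floor. Each pair $(\tau,m)$ has its own independent randomness for the spot check. The windows produced by Propose$(\tau)$ depend only on streams 1 and 2.

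### B.1 Correctness Proof

**Proof of Theorem 4.1.** Almost sure termination follows from Theorem 4.2, whose proof does not use the present one. We bound the probabilities of two kinds of failure.

*A window with large loss is accepted.* Fix $\tau$, and condition on streams 1 and 2. If some index has loss above $100\xi=\varepsilon/4$, fix the first such index. Audit$(\tau)$ can accept only if this index satisfies $\hat{\mathbb E}^3_mW_{p,s}\le50\xi$ at some level $m\ge\tau$. By (5), for $m=2^im_0$ this has probability at most $e^{-100m\xi/(8c)}\le\delta^{12\cdot2^i}$.

There are $i+1$ floors $\tau\le2^im_0$. The probability of such an acceptance at any floor is therefore at most

$$
\sum_{i\ge0}(i+1)\delta^{12\cdot2^i}\le\delta/2 .
$$

*All accepted losses are at most $\varepsilon/4$, but the output is wrong.* Condition on streams 1–4 and on the spot-check randomness, which together determine the accepted windows. Fix $s$ and $m=2^im_s$. Let $\nu_p\doteq z_{p,s}+\mathbb E\phi_{\rho_s}(X_{p,s}-z_{p,s})$, so that $|\nu_p-u_p(s)|\le\varepsilon/4$.

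Condition on stream 5 as well. If $|\hat u^5_p-u_p(s)|>\varepsilon$ for some $p$, fix the first such $p$. The vector $\hat u^5$ can be returned at this level only if $|\hat u^6_p-\nu_p|>\varepsilon/2$. Apply (4) to both tails, with $R=2\rho_s$, $V=\rho_s\varepsilon/4$, and $t=\varepsilon/2$. The probability is at most

$$
2\exp\Big(-\frac{m\varepsilon}{8\rho_s}\Big)=2(\delta/r_s)^{50\cdot2^i}.
$$

The labels $r_s$ are distinct, so the sum over $s$ and $i$ is at most $\delta/2$. ∎

### B.2 Efficiency Proof

For a nonnegative random variable $R$, define the Orlicz norm

$$
\|R\|\doteq\inf\{x>0:\mathbb Ee^{LR/x}\le e^L\}.
$$

It is monotone and homogeneous, and it is subadditive by convexity of the exponential. A constant is its own norm. Jensen's and Markov's inequalities give

$$
\mathbb ER\le\|R\|,\qquad\mathbb P\big(R>(1+t)\|R\|\big)\le\delta^t . \tag{7}
$$

**Lemma B.1 (Last Bad Level).** *Let $K\ge1$, and let $(x_i)$ be a finite family of nonnegative numbers. For each $i$ and each level $m$, let $E_{i,m}$ be an event of probability at most $Ke^{-m/x_i}$. Let $\theta$ be the supremum of the levels at which some $E_{i,m}$ occurs, or $0$ if there are none. Then*

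$$
\|\theta\|\le\big(2+2\log_2(1+K)\big)\,\Lambda_i[x_i].
$$

*Proof.* We may discard all $i$ with $x_i=0$, and assume that some remain. Write $\Lambda\doteq\Lambda_i[x_i]$, and note that $\Lambda\ge Lx_{(1)}$. Because levels double, the sum of $e^{-m/x_i}$ over levels $m>t$ is at most $2e^{-t/x_i}$ whenever $t\ge x_i$. Let $U\doteq(\theta-2\Lambda)_+/x_{(1)}$. For $a\ge0$,

$$
\mathbb P(U>a)\le2Ke^{-a}\sum_je^{-2\Lambda/x_{(j)}}\le2Ke^{-a}\sum_j(\delta/j)^2\le Ke^{-a}.
$$

Integrating gives $\mathbb Ee^{U/2}\le1+K$. With $k\doteq\log_2(1+K)\ge1$, Jensen's inequality gives $\mathbb Ee^{U/(2k)}\le2\le e^L$. Thus $\|U/L\|\le2k$. Finally, $\theta\le\Lambda(2+U/L)$. ∎

The lemma requires no independence among the events.

**Proof of Theorem 4.2.** We first control the levels at which sampling goes badly. We then bound the cost deterministically in terms of those levels.

*Step 1: deviations that delay a profile.* Call level $m$ *unlucky* for $(p,s)$ if one of the following holds.

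- **(U1)** $|\hat{\mathbb E}^1_mX_{p,s}-u_p(s)|>\xi$.
- **(U2)** $\hat{\mathbb E}^2_m\psi_{v_s/\xi}(X_{p,s}-u_p(s))>2\xi$.
- **(U3)** For some floor $\tau\le m$, the window from Propose$(\tau)$ has $\ell_{p,s}\le48\xi$ but $\hat{\mathbb E}^3_mW_{p,s}>50\xi$.
- **(U4)** PSA accepts a proposal and, under the accepted window, $\hat u^5_p$ or $\hat u_p^6$ at level $m$ differs by more than $\xi$ from the mean of the clipped utility.

Each of these events has probability at most $Ce^{-m/(Cg(v_{p,s}))}$. For (U1), this is Lemma 3.1(1). The same lemma covers (U2), since the variable there has mean at most $\xi$ by Lemma 3.2. It also covers (U4), after conditioning on streams 1–4 and the spot-check randomness.

For (U3), fix $\tau$ and condition on streams 1 and 2. If $\ell_{p,s}\le48\xi$, then

$$
\operatorname{Var}W_{p,s}\le\min\{v_{p,s},c\,\ell_{p,s}\}\le\min\{v_{p,s},c\varepsilon\}.
$$

Since $g(c\varepsilon)\le2b$, Lemma 3.1(1) bounds the probability by $2e^{-m/(Cg(v_{p,s}))}e^{-m/(Cb)}$. There are at most $m/m_0\le m/b$ floors $\tau\le m$, and $(m/b)e^{-m/(Cb)}\le C$. This proves the bound for (U3).

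Let $\theta_s$ be the largest level that is unlucky for some player at $s$, or $0$ if there is none. By Lemma B.1,

$$
\|\theta_s\|\lesssim\Lambda_p[g(v_{p,s})],\qquad\big\|\max_s\theta_s\big\|\lesssim\Lambda_{p,s}[g(v_{p,s})]. \tag{8}
$$

*Step 2: deviations that mislead a round.* Call level $m$ *misleading* if one of the following holds.

- **(M1)** For some $s$ and some $r\in\{1,\dots,n\}$, the window with centers $\hat{\mathbb E}^1_mX_{p,s}$ and radius $m\xi/\ln(r/\delta)$ passes the test in Propose, although some player's loss exceeds $6\xi$.
- **(M2)** For some floor $\tau\le m$, Audit$(\tau)$, run with rejections disabled, makes an erroneous spot check at level $m$.

To define an erroneous check, let $w$ be the average of $\ell_{p(s),s}$ over $s\in A$. The check is *erroneous* if $w\le6\xi$ and its statistic exceeds $12\xi$, or if $w>24\xi$ and its statistic is at most $12\xi$.

For (M1), fix $s$ and condition on stream 1. Among the $n$ radii, let $\rho^\dagger$ be the largest at which some player $p^\dagger$ has loss above $6\xi$. If there is no such radius, the event cannot occur at $s$. Otherwise, since $\psi_\rho$ is nonincreasing in $\rho$, the event implies

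$$
\hat{\mathbb E}^2_m\psi_{\rho^\dagger}(X_{p^\dagger,s}-z_{p^\dagger,s})\le3\xi .
$$

By Lemma 3.1(2), this has probability at most $e^{-m/(Ch(v_s))}$.

For (M2), fix $\tau$. With rejections disabled, streams 1–3 determine $A$ and the players $p(s)$. Given these streams, the terms of the spot check are i.i.d. in $[0,c]$ with mean $w$. By (5), the check is erroneous with probability at most $e^{-2m\xi/c}$. Summing over at most $m/b$ floors gives $Ce^{-m/(Cb)}$.

Let $\sigma$ be the largest misleading level, or $0$ if there is none. Applying Lemma B.1 to (M1) and (M2) separately gives

$$
\|\sigma\|\lesssim\Lambda_s[h(v_s)]+bL . \tag{9}
$$

Now define

$$
R_Q\doteq Q^*(v)+n\sigma+\sum_s\theta_s,\qquad R_M\doteq M^*(v)+\sigma+\max_s\theta_s .
$$

By (2), (8), and (9), we have $\|R_Q\|\lesssim Q^*(v)$ and $\|R_M\|\lesssim M^*(v)$. In particular, both variables are finite almost surely. By (3), $R_Q\le3nR_M$.

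We will show that PSA places at most $CR_Q$ queries and uses no level above $CR_M$. The number of conditions drawn is at most six times the highest level used. The theorem then follows from (7), applied with $t+1$ in place of $t$, because $2\delta^{t+1}\le\delta^t/3$.

*Step 3: the cost of Propose.* Put $f_j\doteq\xi^{-2}v_{(j)}\ln(2j/\delta)$ and $F_i\doteq\max_{j\ge i}f_j$. By (2), $F_1\lesssim M^*(v)$.

If $j/2\le k\le j$, then $f_k\ge f_j/2$. There are at least $j/2$ such integers $k$, so $\sum_{j/2\le k\le j}f_k/k\ge f_j/4$. Hence $F_i\le4\sum_{k\ge i/2}f_k/k$, and

$$
\sum_iF_i\le8\sum_kf_k\lesssim Q^*(v).
$$

Suppose that $N\ge1$ profiles survive level $m$ of Propose$(\tau)$. Consider a survivor with $\theta_s<m$. Neither (U1) nor (U2) occurs for any of its players, so the Lipschitz property gives

$$
\max_p\hat{\mathbb E}^2_m\psi_{v_s/\xi}(X_{p,s}-z_{p,s})\le3\xi .
$$

This profile nevertheless fails the test at radius $m\xi/\ln(N/\delta)$. That radius must therefore be smaller than $v_s/\xi$, which means $m<\xi^{-2}v_s\ln(N/\delta)$.

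Either at least half of the survivors have $\theta_s\ge m$, or at least $j\doteq\lceil N/2\rceil$ of them satisfy the last inequality. In the second case $m<f_j$, so $F_i>m$ for all $i\le j$. In both cases,

$$
N\le2\,\#\{s:\theta_s\ge m\}+2\,\#\{i:F_i\ge m\}. \tag{10}
$$

The first level costs $2n\tau$ queries, and the level following $m$ costs $4mN$. The levels not exceeding a number $x$ sum to at most $2x$. So Propose$(\tau)$ places at most

$$
2n\tau+16\sum_s\theta_s+16\sum_iF_i\lesssim n\tau+R_Q
$$

queries. By (10), its highest level is at most $\max\{\tau,2\max_s\theta_s,2F_1\}\lesssim\tau+R_M$.

*Step 4: the cost of Audit.* Suppose that Audit$(\tau)$ continues past a level $m>\sigma$ with $N\ge1$ active profiles. The spot check did not reject and was not erroneous, so $w\le24\xi$. By Markov's inequality, at least half of the active profiles have $\ell_{p(s),s}\le48\xi$. Each of these satisfies (U3), and so has $\theta_s\ge m$. Thus, whenever the audit continues past any level $m$,

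$$
N\le n\,\mathbf 1\{m\le\sigma\}+2\,\#\{s:\theta_s\ge m\}.
$$

Including spot checks, the first level costs at most $2n\tau$ queries, and the level following $m$ costs at most $4mN$. The audit therefore halts after at most

$$
2n\tau+8n\sigma+16\sum_s\theta_s\lesssim n\tau+R_Q
$$

queries. Its highest level is at most $\max\{\tau,2\sigma,2\max_s\theta_s\}\lesssim\tau+R_M$.

*Step 5: summing over rounds.* If $\tau>\sigma$, then (M1) does not occur during Propose$(\tau)$, so all losses are at most $6\xi$. Since (M2) does not occur either, no spot check rejects, and the audit accepts. Every rejected round therefore has $\tau\le\sigma$, and hence $Q_\tau\lesssim R_Q$.

Every round also has $Q_\tau\ge3n\tau$. If $\tau'$ is the next floor, it follows that

$$
3\tau\le Q_\tau/n\le\tau'<2Q_\tau/n,\qquad Q_{\tau'}\ge3Q_\tau .
$$

The floors increase, so some round is accepted. Its floor is either $m_0$, or less than $2Q_\tau/n$ for a rejected floor $\tau$. In both cases it is at most $CR_Q/n\lesssim R_M$.

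By Steps 3 and 4, the last round costs at most $CR_Q$ queries, and no round uses a level above $CR_M$. Since the costs of successive rounds at least triple, all rounds together cost at most $CR_Q$.

*Step 6: the cost of Estimate.* At any level $m>\theta_s$, (U4) does not occur, so the two estimates agree to within $2\xi\le\varepsilon/4$. Thus Estimate$(s)$ stops by level $\max\{m_s,2\theta_s\}\lesssim R_M$, after at most $4\max\{m_s,2\theta_s\}$ queries. The sum of the $m_s$ is at most the cost of the last call to Propose. The total cost of this step is therefore at most $CR_Q$. ∎

## C Proof of the Lower Bounds

We now prove Theorem 4.3. Shift the utilities so that they lie in $[0,c]$. In every game below, a condition is a table with one independent entry per index.

Repeating a query reveals nothing new, so we may assume that the learner never does so. Each query at $s$ then returns a fresh independent vector. Equivalently, every index has its own i.i.d. *tape*, and the $t$-th query at $s$ reveals the $t$-th entries of the tapes at $s$. If $T_s$ is the number of queries at $s$, the learner places $\sum_sT_s$ queries and draws at least $\max_sT_s$ conditions.

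We call the two parts of the theorem the *data case* and the *query case*. The budget constraint is $\max_sT_s\le B$ in the first and $\sum_sT_s\le B$ in the second. Let $E_G$ be the event that the learner halts within budget and returns an $\varepsilon$-approximation of $G$. Then

$$
\mathbb P_G(E_G)\ge3/4-\delta\ge2/3\qquad\text{for all }G\in\mathcal G(v). \tag{11}
$$

### C.1 The Scale and Search Terms

**Lemma C.1.** *Let $1\le k\le\lceil n/2\rceil$ and $0<w\le c\varepsilon$. Suppose that $k=1$ or $v_{(k)}\ge w$. Let $m\doteq B$ in the data case and $m\doteq4B/n$ in the query case. Then*

$$
m\ge\frac{h(w)}9\ln\frac k{3\delta}.
$$

*Proof.* Let $q\doteq9\varepsilon^2/(w+9\varepsilon^2)$. A *spike* is a variable equal to $3\varepsilon/q$ with probability $q$, and to $0$ otherwise. It has mean $3\varepsilon$ and variance $w$, and its height is $3\varepsilon+w/(3\varepsilon)\le c$.

For $l\le k$, let $p_l$ be a player attaining $v_{(l)}$ at the profile of rank $l$. Given an injection $f:\{1,\dots,k\}\to S$, let $G_f$ have spikes at the indices $(p_l,f(l))$ and zeros elsewhere. Let $G_{f,l}$ be the same game with spike $l$ replaced by zero. By hypothesis, $G_{f,l}\in\mathcal G(v)$.

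Define $H_{f,l}\doteq E_{G_{f,l}}\cap\{T_{f(l)}\le m\}$. The games $G_f,G_{f,1},\dots,G_{f,k}$ have expected utilities at pairwise distance $3\varepsilon$. The events $H_{f,1},\dots,H_{f,k}$ are therefore disjoint, and each is an error under $G_f$.

Under $G_f$, the first $\lfloor m\rfloor$ entries of the tape of spike $l$ are all zero with probability at least $(1-q)^m$. Conditionally on this, $H_{f,l}$ has the same probability as under $G_{f,l}$. Correctness on $G_f$ gives

$$
\delta\ge(1-q)^m\sum_{l=1}^k\mathbb P_{G_{f,l}}(H_{f,l}).
$$

Average this inequality over a uniformly random $f$. The values of $f$ away from $l$ determine $G_{f,l}$, and given those values, $f(l)$ is uniform over $n-k+1\ge n/2$ profiles. On $E_{G_{f,l}}$, at most $n/4$ profiles have $T_s>m$. By (11), each summand thus has average at least $\frac12\cdot\frac23$.

It follows that $(1-q)^{-m}\ge k/(3\delta)$. Finally, $-\ln(1-q)=\ln(1+9\varepsilon^2/w)\le9/h(w)$ by (6). ∎

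Take $k=1$ and $w=c\varepsilon$. Since $h(c\varepsilon)\ge b$, we obtain

$$
B\gtrsim bL\quad\text{(data case)},\qquad B\gtrsim nbL\quad\text{(query case)}. \tag{12}
$$

Next, suppose that $\Lambda_s[h(v_s)]$ is positive and is attained at rank $j$. Take $k=\lceil j/2\rceil$ and $w=\min\{v_{(j)},c\varepsilon\}$. Since $k/(3\delta)\ge j/(6\delta)\ge\sqrt{j/\delta}$, we obtain

$$
B\gtrsim n\,\Lambda_s[h(v_s)]\quad\text{(query case)}. \tag{13}
$$

### C.2 The Players Term and the Data Complexity

Let $0<x\le c^2/4$, $q\doteq x/c^2$, and $d\doteq3/b$, so that $q+d\le1/2$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. By (6),

$$
\mathrm{kl}(q,q+d)+\mathrm{kl}(q+d,q)=d\ln\Big(1+\frac d{q(1-q-d)}\Big)\le d\ln\Big(1+\frac{2d}q\Big)\le\frac{18}{g(x)} . \tag{14}
$$

Let $G_0\in\mathcal G(v)$ be the game in which index $i$ has utility $c\cdot\mathrm{Bernoulli}(v_i/c^2)$. Let $G_i$ be obtained from $G_0$ by raising that one Bernoulli parameter by $d$, which raises the mean by $3\varepsilon$. Write $\mathbb P_0$ and $\mathbb P_i$ for the corresponding laws.

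**Lemma C.2.** *Let $J$ be a set of $j$ indices, each with $g(v_i)\ge\gamma>0$, and let $m\le\gamma\ln(j/\delta)/648$. Let $H\subseteq E_{G_0}$ be an event that does not depend on the entries beyond position $m$ of the tapes in $J$. Then $\mathbb P_0(H)\le1/4$.*

*Proof.* Correctness gives $\mathbb P_i(H)\le\delta$ for all $i\in J$. Consider the laws of the first $\lfloor m\rfloor$ entries of tape $i$ under $\mathbb P_0$ and $\mathbb P_i$. By (14), their relative entropy, in either direction, is at most $D\doteq\ln(j/\delta)/36$.

Suppose first that $j<\delta^{-2}$, so that $D\le L/12$. For any $i\in J$, the data-processing inequality gives

$$
D\ge\mathrm{kl}(\mathbb P_0(H),\mathbb P_i(H))\ge L\,\mathbb P_0(H)-\ln2 .
$$

Since $\ln2\le L/6$, we conclude that $\mathbb P_0(H)\le1/4$.

Now suppose that $j\ge\delta^{-2}\ge10^4$, so that $D\le(\ln j)/24$. Let $Z_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $\lfloor m\rfloor$ entries of tape $i$. We have $\mathbb E_i(\ln Z_i)_-\le\mathbb E_iZ_i^{-1}=1$, and hence $\mathbb E_i(\ln Z_i)_+\le D+1$. By Markov's inequality,

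$$
\mathbb P_i\big(Z_i>\sqrt j\big)\le\frac{2(D+1)}{\ln j}\le\frac12 .
$$

Let $\bar Z\doteq j^{-1}\sum_{i\in J}Z_i\mathbf 1\{Z_i\le\sqrt j\}$. Under $\mathbb P_0$, the summands are independent. Each has mean at least $1/2$ and second moment at most $\sqrt j$, so $\operatorname{Var}_0\bar Z\le j^{-1/2}$. Consequently,

$$
\delta\ge\frac1j\sum_{i\in J}\mathbb P_i(H)\ge\mathbb E_0[\mathbf 1_H\bar Z]\ge\tfrac12\mathbb P_0(H)-j^{-1/4}.
$$

Thus $\mathbb P_0(H)\le2(0.01+0.1)<1/4$. ∎

In the data case, suppose that $\Lambda_{p,s}[g(v_{p,s})]$ is positive and is attained at rank $j$. Let $J$ consist of the $j$ indices with the largest $v_i$. If $B\le\Lambda_{p,s}[g(v_{p,s})]/648$, then Lemma C.2 applies with $H=E_{G_0}$ and contradicts (11). Together with (12), this proves part 1 of Theorem 4.3.

In the query case, let $t_s\doteq\Lambda_p[g(v_{p,s})]/648$. Whenever $t_s>0$, choose $J$ in the same way among the indices at $s$, and apply Lemma C.2 to $H=E_{G_0}\cap\{T_s\le t_s\}$. By (11),

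$$
\mathbb P_0\big(E_{G_0}\cap\{T_s>t_s\}\big)\ge\tfrac23-\tfrac14=\tfrac5{12}.
$$

Therefore

$$
B\ge\mathbb E_0\Big[\mathbf 1_{E_{G_0}}\sum_sT_s\Big]\ge\frac5{12}\sum_st_s\gtrsim\sum_s\Lambda_p[g(v_{p,s})]\ge L\sum_s\frac{v_s}{\varepsilon^2}. \tag{15}
$$

### C.3 The Variance Term

We remain in the query case. Write $a_s\doteq v_s/\varepsilon^2$ and $a_{(j)}\doteq v_{(j)}/\varepsilon^2$. In view of (15), it suffices to prove that $\sum_ja_{(j)}\ln j\lesssim B$.

Let $S'\doteq\{s:v_s\ge6c\varepsilon\}$ and $k\doteq|S'|$. For $j>k$, (2) gives $a_{(j)}\le6h(v_{(j)})$. By (13),

$$
\sum_{j>k}a_{(j)}\ln j\le6n\,\Lambda_s[h(v_s)]\lesssim B . \tag{16}
$$

For the remaining ranks, draw independent fair bits $\omega_s$ for $s\in S'$. Give a player attaining $v_s$ the utility

$$
c\cdot\mathrm{Bernoulli}\big(v_s/(2c^2)+3\omega_s/b\big),
$$

and set all other utilities to zero. The Bernoulli parameter is at most $v_s/c^2$, so all of these games lie in $\mathcal G(v)$. By (14) and (2), the two possible distributions at $s$ have relative entropy at most $36/a_s$ in either direction.

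Stop the learner if it attempts to exceed $B$ queries. Let $\zeta_s$ be the log-likelihood ratio of $\omega_s=1$ to $\omega_s=0$ for the responses observed at $s$. The likelihood of the transcript factorizes over profiles. Hence, given the transcript and the learner's internal randomness, the bits are independent, with log-odds $\zeta_s$.

An output is an $\varepsilon$-approximation for at most one bit vector. The conditional probability of success is therefore at most

$$
\prod_{s\in S'}\frac1{1+e^{-|\zeta_s|}}\le\frac1{1+\Sigma},\qquad\text{where }\Sigma\doteq\sum_{s\in S'}e^{-|\zeta_s|}.
$$

By (11), $\frac23\le\frac12+\frac12\mathbb P(\Sigma\le1)$, so $\mathbb P(\Sigma\le1)\ge1/3$. When $\Sigma\le1$, the $j$-th smallest of the $|\zeta_s|$ is at least $\ln j$. The rearrangement inequality now yields

$$
\mathbb E\sum_{s\in S'}a_s|\zeta_s|\ge\frac13\sum_{j\le k}a_{(j)}\ln j . \tag{17}
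$$

To bound the left side from above, let $\zeta_s^*\doteq(2\omega_s-1)\zeta_s$ be the log-likelihood ratio in favor of the true bit. The number of queries is bounded, so Wald's identity gives $\mathbb E\zeta^*_s\le36\,\mathbb ET_s/a_s$. A change of measure gives $\mathbb E(\zeta^*_s)_-\le\mathbb Ee^{-\zeta^*_s}=1$. Thus $\mathbb E|\zeta_s|\le36\,\mathbb ET_s/a_s+2$.

The left side of (17) is therefore at most $36B+2\sum_sa_s$, which is at most $CB$ by (15). Together with (16), this shows that the variance term is at most $CB$. Inequalities (12), (13), and (15) bound the other three terms of $Q^*(v)$, which proves part 2 of Theorem 4.3. ∎
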